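# Lower Bounds for Trip-Vehicle Assignment in Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the ride-sharing assignment problem of Bei and Zhang can be approximated. There are $n$ cars and $2n$ requests in a metric space, and every car picks up two passengers and then drops them off. Using the recent proof of the Unique Games Conjecture, we show that the total driving distance cannot be approximated within $27/26$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the same basis we rule out $37/36$ for the variant in which a car may finish one request before starting the other. To our knowledge these are the first explicit lower bounds for the problem. For minimizing the longest route in the original model, we determine the threshold exactly: a two-phase matching algorithm has ratio 3, and every smaller constant ratio is NP-hard.

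## Introduction

A ride-sharing platform has to decide which passengers travel together and which car serves them. Bei and Zhang (2018) isolated a basic form of this task. Each request has a pickup and a drop-off location, each car has a current location, and two requests are assigned to each car so that the total driving distance is small. They proved that the problem is NP-hard and gave a 2.5-approximation, which first pairs the requests and then matches the pairs to cars. Luo and Spieksma (2020) lowered the ratio to 2 with the same two-phase structure.

In this paper we ask how far such improvements can go. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves ratio $27/26\approx1.038$ on general metrics. If a car may also serve its two requests one after the other, we obtain the bound $37/36\approx1.028$. The latter holds even when every pickup coincides with its drop-off. Both bounds use the Unique Games Theorem, conjectured by Khot (2002) and proved in a recent preprint (OpenAI 2026). They can also be read as conditional on Khot's conjecture.

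The usual approach would pass a gap for three-dimensional matching (3DM) through a gadget, and lose part of the gap on the way. Our constants exceed even the classical constants for 3DM itself, $98/97$ and $95/94$ (Berman and Karpinski 2003; Chlebík and Chlebíková 2006). We obtain them by treating an allocation as a flow of empty seats through a random road network and counting the cheap flows directly. The count exploits the fact that a local mistake is cheap to repair only when an opposite mistake is nearby.

Bei and Zhang also proposed adding time constraints. The simplest one is a common deadline, which amounts to minimizing the longest route. We show that the bottleneck version of their algorithm is a 3-approximation for this objective, and that 3 is optimal in their model unless $\mathrm P=\mathrm{NP}$. This result does not use Unique Games.

### Related Work

The closest work is that of Luo and Spieksma (2020), who allow sequential service. They obtain ratio 2 in general and $7/5$ when pickups equal drop-offs. Their proof of ratio 2 also applies without sequential service. They remark that APX-hardness follows from arguments for the two-to-one assignment problem (Goossens et al. 2012), but give no constant. Larger capacities are studied by Luo et al. (2022). Zhao and Xiao (2026) study the inapproximability of dial-a-ride, where one vehicle serves many requests in turn.

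Several ingredients of our main proof have earlier sources. Random sparsification followed by a union bound is a known route to bounded-degree hardness (Trevisan 2001; Lee and Manurangsi 2024; Lee, Svensson, and Thiery 2024). Our use of Unique Games follows Khot et al. (2007). The counting adapts the first-moment method for random regular graphs and hypergraphs (Bollobás 1981; Cooper et al. 1996). The choice of degree three was guided by work on quiet planting (Zdeborová and Krzakala 2011).

Bottleneck versions of other three-dimensional assignment problems are treated by Goossens et al. (2010). Our reduction for the longest route is in the spirit of the scheduling reduction of Lenstra, Shmoys, and Tardos (1990).

## Preliminaries

**Problem formulation.** Let $w$ be a metric, and write $w(a_1,\dots,a_\ell)=\sum_i w(a_i,a_{i+1})$. There are $n$ drivers, with driver $k$ at $d_k$, and $2n$ requests, with request $i$ going from $s_i$ to $t_i$. Locations may coincide. A request with $s_i=t_i$ is a *loop*. Put
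$$u_{ij}=\min\{w(s_i,s_j,t_i,t_j),\ w(s_i,s_j,t_j,t_i)\},$$
$$cost(k,\{i,j\})=\min\{w(d_k,s_i)+u_{ij},\ w(d_k,s_j)+u_{ji}\}.$$
An *allocation* $M$ partitions the drivers and requests into *trips* $(k,\{i,j\})$. The *ride-sharing problem* is to minimize $cost(M)$, the sum of the costs of the trips.

**Remark.** We call this the *four-route model*. The *six-route model* adds the sequential route $w(s_i,t_i,s_j,t_j)$ to the minimum defining $u_{ij}$.

**Hypergraphs.** A hypergraph $H$ has three disjoint *sides* $X,Y,Z$ of $N$ *elements* each, and a multiset $T\subseteq X\times Y\times Z$ of *triples*. A *matching* is a set of disjoint triples. We call $H$ *cubic* if every element lies in exactly three triples, so that $|T|=3N$. The *incidence graph* $\Gamma$ joins each triple to its three elements.

**Cited results.** A unique game is a bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[L]=\{1,\dots,L\}$ on every edge. Its value is the largest fraction of edges with $\ell(u)=\pi_{uv}(\ell(v))$, over all $\ell:U\cup V\to[L]$.

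*Fact A* (Unique Games Theorem; OpenAI 2026, Theorem 1.1). For every $\eta\in(0,1/2)$ there are an $L$ and a polynomial-time reduction from 3SAT to unique games over $[L]$. Satisfiable formulas give value at least $1-\eta$, and unsatisfiable ones give value at most $\eta$.

Allowing parallel edges, we may assume that all vertices of $U$ have the same degree (Khot and Regev 2008).

For a function $f$ on a finite product probability space, $\mathcal N_\gamma f(\omega)$ is the mean of $f$ after each coordinate of $\omega$ is independently resampled with probability $\gamma$. The *influence* of coordinate $r$ is $\mathrm{Inf}_r f=\mathbb E\,\mathrm{Var}_{\omega_r}f$, which is convex in $f$. If $f$ takes values in $[0,1]$, then $\mathrm{Inf}_r f\le1$ and $\sum_r\mathrm{Inf}_r\,\mathcal N_\gamma f\le1/\gamma$.

Let $1,\chi_1,\chi_2$ be an orthonormal basis of the functions on the uniform space $[3]$. Every function on $[3]^L$ has a unique expansion as a polynomial in the $\chi_j(\omega_r)$, with at most one factor per coordinate in each monomial.

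*Fact B* (invariance principle; Mossel, O'Donnell, and Oleszkiewicz 2010; Isaksson and Mossel 2012, Section 3). For all $\gamma,\delta>0$ and every Lipschitz $\Psi:\mathbb R^3\to\mathbb R$, there is a $\tau>0$, independent of $L$, with the following property. Let $F_i=\mathcal N_\gamma f_i$ with $f_i:[3]^L\to[0,1]$, and suppose all influences of $F_1,F_2,F_3$ are at most $\tau$. Then replacing the $\chi_j(\omega_r)$ by independent standard Gaussians changes $\mathbb E\,\Psi(F_1,F_2,F_3)$ by at most $\delta$.

*Fact C* (Brascamp and Lieb 1976; Ball 1989). If unit vectors $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ satisfy $\frac23\sum_i\xi_i\xi_i^{\top}=I$, then all integrable $f_i\ge0$ satisfy
$$\int_{\mathbb R^2}\prod_i f_i(\langle\xi_i,x\rangle)^{2/3}\,dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{2/3}.$$

## Hardness of Approximation

In this section we state the main result and describe the instances.

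**Theorem 1** *Given Fact A, the following hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

1. *In the four-route model, no polynomial-time algorithm approximates the ride-sharing problem within $27/26$.*
2. *In the six-route model, no polynomial-time algorithm approximates it within $37/36$, even if all requests are loops.*

*Both statements hold for integer distances bounded by an absolute constant.*

Let $H$ be a cubic hypergraph and $K\ge3$ an integer. We build an instance $I_K(H)$ on a graph $G$ with unit edges.

In the four-route model, $G$ is obtained from $\Gamma$ by replacing each $x\in X\cup Y$ with two vertices $x^+$ and $x^-$. Both are adjacent to the three triples containing $x$. In the six-route model, $G=\Gamma$ and $x^+=x^-=x$. In either case $w=\min\{\mathrm{dist}_G,K\}$. We place

- one driver and two loops at every triple;
- one driver at $x^+$, and one request from $x^+$ to $x^-$, for every $x\in X\cup Y$;
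- two loops at every $z\in Z$.

This gives $5N$ drivers and $10N$ requests.

The *base cost* $b(x)$ of an element is 2 if $x\in X\cup Y$ and the model has four routes. It is 1 otherwise. The base costs sum to $c_0N$, where $c_0=5$ for four routes and $c_0=3$ for six routes.

**Lemma 2** *If $H$ has a matching of size at least $(1-\varepsilon)N$, then $I_K(H)$ has an allocation of cost at most $(c_0+4K\varepsilon)N$.*

**Proof** Let $e=(x,y,z)$ be in the matching. The drivers at $x^+$ and $y^+$ each serve their own request and one loop at $e$. The driver at $e$ serves both loops at $z$. These trips cost $b(x)+b(y)+b(z)=c_0$. At every other triple, the driver serves the two local loops at cost zero.

Group the uncovered elements arbitrarily into at most $\varepsilon N$ groups $(x,y,z)$. The drivers at $x^+$ and $y^+$ each serve their own request and one loop at $z$, at cost at most $2K$ each. $\square$

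## Analysis

We first turn a cheap allocation into a labeling of the edges of $\Gamma$. We then construct hard hypergraphs on which such labelings are controlled by four finite-dimensional maxima. Finally we bound these maxima.

### From Allocations to Labelings

A *labeling* assigns a residue in $\mathbb Z_5$ to each edge of $\Gamma$. A triple is *balanced* if its $X$-label and $Y$-label add up to its $Z$-label. An element of $X\cup Y$ is balanced if its three labels sum to 1. An element of $Z$ is balanced if they sum to 2.

The *penalty* $\Delta$ of a balanced element is given by Table 1. Patterns are read modulo 5 and up to order. Within each row, the listed patterns remain distinct modulo 5.

| Model | Side | Penalty 0 | Intermediate penalties | All other patterns |
|---|---|---|---|---|
| four routes | $X,Y$ | $(1,0,0)$ | 2 for $(-1,2,0)$, $(3,-2,0)$, $(1,2,-2)$ | 4 |
| four routes | $Z$ | $(2,0,0)$ | 2 for $(2,2,-2)$, $(4,-2,0)$; 3 for $(1,1,0)$ | 4 |
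| six routes | $X,Y$ | $(1,0,0)$ | 1 for $(-1,2,0)$ | 2 |
| six routes | $Z$ | $(2,0,0)$ | 1 for $(1,1,0)$ | 2 |

Table 1: Penalties.

**Lemma 3** *For every allocation $M$ of $I_K(H)$, there are a labeling and a set of at most $3\,cost(M)/K$ exceptional vertices of $\Gamma$ such that all other vertices are balanced and*
$$cost(M)\ge\sum_{\text{nonexceptional elements }x}\big(b(x)+\Delta(x)\big).$$

**Proof** Project $G$ onto $\Gamma$ by sending $x^\pm$ to $x$. The pickup and drop-off of any request have the same projection. For each trip of cost at least $K$, declare the projections of its driver and its two pickups exceptional, and discard the trip. Every leg of a remaining trip has its length in $G$.

Consider a remaining trip whose best route picks up $i$ before $j$. Choose shortest paths in $\Gamma$: a path $P_1$ from the projection of $d_k$ to that of $s_i$, and a path $P_2$ from there to the projection of $s_j$. Send two units of flow along $P_1$ and one along $P_2$.

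At a nonexceptional vertex, the total net outflow is twice the number of drivers minus the number of requests. This is $1$ on $X\cup Y$, $0$ on $T$, and $-2$ on $Z$. Orient the edges from $X\cup Y$ to $T$ and from $T$ to $Z$, and label each edge with its net flow modulo 5. Then all nonexceptional vertices are balanced.

For an element $x$, let $p_x$ and $q_x$ count the traversals of its three edges by paths $P_1$ and $P_2$, respectively. Every edge has exactly one endpoint that is an element, so each traversal is counted once. For a nonexceptional element, the vector $f\in\mathbb Z^3$ of flows on its edges satisfies
$$f=2\mathbf k+\mathbf o,\qquad \|\mathbf k\|_1\le p_x,\qquad\|\mathbf o\|_1\le q_x,$$
where $\mathbf k$ and $\mathbf o$ are the signed traversal counts. Since $q_x\equiv\sum f\pmod 2$, the number $q_x$ is odd on $X\cup Y$ and even on $Z$.

*Four routes.* After reaching $s_j$, the car must still visit $t_i$. So the trip costs at least $|P_1|+2|P_2|$.

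If $j$ is the request of some $x\in X\cup Y$, the trip costs at least one more. Indeed, if $t_j$ is visited before $t_i$, there is an additional leg from $x^+$ to $x^-$. Otherwise there is an additional leg from $t_i$ to $t_j\ne t_i$.

Let $\iota_x=1$ if $x\in X\cup Y$ and its request is picked up second in a remaining trip, and let $\iota_x=0$ otherwise. Then $cost(M)\ge\sum_x C_x$, where $C_x=p_x+2q_x+\iota_x$. It suffices to show $C_x\ge b(x)+\Delta(x)$ for nonexceptional $x$. Since $\Delta\le4$, we may assume $C_x\le b(x)+3$.

- Let $x\in X\cup Y$. Then $C_x\le5$, so $q_x=1$. The single $P_2$ traversal either leaves $x$, or enters $x$ and ends there, in which case $\iota_x=1$. In both cases, after reordering,
$$f=(1,0,0)+2\mathbf k',\qquad \textstyle\sum\mathbf k'=0,\qquad\|\mathbf k'\|_1\le p_x+\iota_x=C_x-2\le3.$$
If $\mathbf k'=0$, then $\Delta=0$. Otherwise $\mathbf k'$ is a permutation of $(1,-1,0)$. Then $C_x\ge4$, and $f$ is one of the three patterns of penalty 2.
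- Let $x\in Z$. Then $C_x\le4$, so $q_x\in\{0,2\}$. If $q_x=0$, then $f=2\mathbf k$ with $\sum\mathbf k=1$, so $\|\mathbf k\|_1\in\{1,3\}$. The first case gives $(2,0,0)$ and $C_x\ge1$. The second gives $(2,2,-2)$ or $(4,-2,0)$ and $C_x\ge3$. If $q_x=2$, then $p_x=0$, $C_x=4$, and $f$ is $(2,0,0)$ or $(1,1,0)$.

*Six routes.* A trip costs at least $|P_1|+|P_2|$, so we put $C_x=p_x+q_x$. For nonexceptional $x$ we have $C_x\ge1$, because $f\neq0$. Since $\Delta\le2$, we may assume $C_x\le2$.

On $X\cup Y$ this forces $q_x=1$ and $p_x\le1$. So $f$ is $(1,0,0)$, or $f$ is $(-1,2,0)$ and $C_x=2$. On $Z$, either $q_x=0$ and $f$ is $(2,0,0)$, or $q_x=C_x=2$ and $f$ is $(2,0,0)$ or $(1,1,0)$. In all cases $C_x\ge1+\Delta(x)$. $\square$

### Hard Hypergraphs

Call the labels $0,1$ *common* for sides $X$ and $Y$, and the labels $0,2$ common for side $Z$. The other labels are *rare*. For a side $W$ and a nonnegative vector $g$ indexed by $\mathbb Z_5$, let $g_C$ and $g_R$ be its common and rare parts. Define
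$$\|g\|_W^2=\|g_C\|_{3/2}^2+\|g_R\|_2^2,\qquad \|g\|_{W*}^2=\|g_C\|_3^2+\|g_R\|_2^2 .$$
The exponent $3/2$ comes from Fact C. The exponent 2 suits the patterns $(-1,2,0)$ and $(1,1,0)$, in which two rare labels occur together. We need two properties of these norms.

**(N1)** *Every probability vector $p$ is a coordinatewise product $p=gh$ with $\|g\|_W=\|h\|_{W*}=1$.*

Let $c$ be the mass of the common labels. On common labels take $g_j=p_j^{2/3}c^{-1/6}$ and $h_j=p_j^{1/3}c^{1/6}$, or zero if $c=0$. On rare labels take $g_j=h_j=\sqrt{p_j}$. Both squared norms equal $c+(1-c)$.

**(N2)** *If $g$ is random with $\|g\|_W\le1$, and $\bar g_j=(\mathbb E\,g_j^{3/2})^{2/3}$, then $\|\bar g\|_W\le1$.*

Indeed, Jensen's inequality gives $\|\bar g_C\|_{3/2}^2=(\mathbb E\|g_C\|_{3/2}^{3/2})^{4/3}\le\mathbb E\|g_C\|_{3/2}^2$ and $\bar g_j^2\le\mathbb E\,g_j^2$.

A *weight system* consists of nonnegative functions $A,B_X,B_Y,B_Z$ on $\mathbb Z_5^3$, with each $B_W$ symmetric. The *weight* of a labeling is a product with one factor per vertex of $\Gamma$. A triple contributes $A$ of its $X$-, $Y$- and $Z$-labels. An element of side $W$ contributes $B_W$ of its three labels.

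We also regard these functions as trilinear forms, as in $A[a,b,c]=\sum A(i,j,k)a_ib_jc_k$. Maximizing over nonnegative vectors, put
$$\alpha=\max\{A[a,b,c]:\|a\|_{X*},\|b\|_{Y*},\|c\|_{Z*}\le1\},\qquad \beta_W=\max\{B_W[g,g,g]:\|g\|_W\le1\}.$$

Give $\{0,1\}^L$ the product measure in which each bit is 1 with probability $1/3$. For $\omega\in[3]^L$, let $\omega^{(i)}\in\{0,1\}^L$ indicate the coordinates equal to $i$.

**Lemma 4** *For all $\gamma,\delta>0$ there is a $\tau>0$, independent of $L$, with the following property. If $F_i=\mathcal N_\gamma f_i$ with $f_i:\{0,1\}^L\to[0,1]$, and all influences of the $F_i$ are at most $\tau$, then for uniform $\omega$,*
$$\mathbb E\prod_{i=1}^3F_i(\omega^{(i)})\le\prod_{i=1}^3\big(\mathbb E\,F_i^{3/2}\big)^{2/3}+\delta .$$

**Proof** The standardized bit $(\omega^{(i)}_r-\frac13)/\sqrt{2/9}$ equals $\langle\xi_i,(\chi_1(\omega_r),\chi_2(\omega_r))\rangle$ for a unit vector $\xi_i$. Distinct indicators have correlation $-1/2$. So the $\xi_i$ meet at $120^\circ$ and satisfy the hypothesis of Fact C.

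Let $\mathbf z$ be a standard Gaussian in $\mathbb R^2$, and let $\phi_i\ge0$ be bounded. Applying Fact C to $\phi_i^{3/2}$ times the Gaussian density gives
$$\mathbb E\prod_i\phi_i(\langle\xi_i,\mathbf z\rangle)\le\prod_i\big(\mathbb E\,\phi_i(\langle\xi_i,\mathbf z\rangle)^{3/2}\big)^{2/3}.$$
Integrating one coordinate at a time extends this to functions $\phi_i$ of $(\langle\xi_i,\mathbf z_r\rangle)_{r\le L}$, with independent $\mathbf z_r$.

The Gaussian version of $F_i(\omega^{(i)})$ is a function of exactly these variables. Let $\phi_i$ be that function clipped to $[0,1]$. Apply Fact B to the product of the three clipped arguments, and to the $3/2$ power of each clipped argument. These four test functions are Lipschitz, so the inequality transfers to the $F_i$ with an error that tends to zero with $\tau$. $\square$

**Lemma 5** *Fix a weight system, a number $\Lambda>\alpha^3\beta_X\beta_Y\beta_Z$, and $\varepsilon\in(0,1)$. There is a randomized polynomial-time reduction from 3SAT to cubic hypergraphs such that:*

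- *if the formula is satisfiable, $H$ has a matching of size at least $(1-\varepsilon)N$;*
- *otherwise, with probability at least $0.9$, every labeling has weight at most $\Lambda^N$.*

**Proof** Choose $\delta>0$ with $\Lambda_0:=\alpha^3\prod_W(\beta_W+\delta)<\Lambda$. Let $B^*\ge1$ bound the sum of the values of each $B_W$. Let $\gamma\le\varepsilon/54$ be the reciprocal of an integer, and take $\tau$ from Lemma 4 with error $\delta/(2B^*)$. Apply Fact A with
$$\eta\le\min\{\varepsilon/54,\ \delta\gamma\tau^2/(40B^*)\}.$$

*Construction.* A *type* is a pair in $V\times\{0,1\}^L$. Define a distribution $\mathcal P$ on ordered triples of types as follows. Choose $u\in U$ and $\omega\in[3]^L$ uniformly. Then, independently for $i=1,2,3$:

1. choose a random edge $uv_i$ at $u$;
2. obtain $y^i$ from $\omega^{(i)}$ by resampling each bit with probability $\gamma$;
3. output $\theta_i=(v_i,\ y^i\circ\pi_{uv_i})$.

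The three marginals of $\mathcal P$ are the same distribution $\nu$. Let $\Theta$ be its support.

The probabilities of $\mathcal P$ have a polynomially bounded common denominator. Choose a polynomially bounded multiple $N$ of it such that
$$(3N+1)^{30|\Theta|}\Lambda_0^N\le0.1\,\Lambda^N. \tag{1}$$
It suffices that $N$ exceed a large constant times $|\Theta|^2$.

Create $3N\nu(\theta)$ triples of each type $\theta$. On each side, create $N\mathcal P(\theta_1,\theta_2,\theta_3)$ elements with three *slots* of types $\theta_1,\theta_2,\theta_3$. Each side then has as many slots of a given type as there are triples of that type. Independently for each side, connect triples to slots by a uniformly random type-preserving bijection. The result is a cubic hypergraph $H$.

*Satisfiable formulas.* Let $\ell$ satisfy a $1-\eta$ fraction of the edges of the game. Mark a triple of type $(v,y)$ if $y_{\ell(v)}=1$. Exactly $N$ triples are marked.

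Suppose the three edges sampled in $\mathcal P$ are satisfied and coordinate $\ell(u)$ is never resampled. Then exactly one of the three types is marked. Hence at most $3N(3\eta+3\gamma)$ elements fail to lie in exactly one marked triple. Deleting the marked triples through these elements leaves a matching of size at least $N-27(\eta+\gamma)N\ge(1-\varepsilon)N$.

*Unsatisfiable formulas: an inequality.* We claim that for every side $W$ and all nonnegative vectors $(g_\theta)$ with $\|g_\theta\|_W\le1$,
$$\mathbb E_{\mathcal P}\,B_W[g_{\theta_1},g_{\theta_2},g_{\theta_3}]\le\beta_W+\delta. \tag{2}$$
All entries of these vectors lie in $[0,1]$. For $j\in\mathbb Z_5$, let $F_{v,j}$ be $\mathcal N_\gamma$ applied to $y\mapsto g_{(v,y)}(j)$. Let $F_{u,j}(y)$ be the average of $F_{v,j}(y\circ\pi_{uv})$ over the edges at $u$. Conditioned on $u$, the left side of (2) equals
$$\sum_{j_1,j_2,j_3}B_W(j_1,j_2,j_3)\ \mathbb E_\omega\prod_iF_{u,j_i}(\omega^{(i)}). \tag{3}$$

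Suppose all influences of the five functions $F_{u,j}$ are at most $\tau$. By Jensen's inequality,
$$(\mathbb E\,F_{u,j}^{3/2})^{2/3}\le\bar g_j:=\big(\mathbb E[g_{\theta_1}(j)^{3/2}\mid u]\big)^{2/3}.$$
Lemma 4 and (N2) then bound (3) by $B_W[\bar g,\bar g,\bar g]+\delta/2\le\beta_W+\delta/2$.

Let $\varphi$ be the fraction of the other vertices $u$. For each of them choose $\ell(u)$ and $j$ with $\mathrm{Inf}_{\ell(u)}F_{u,j}>\tau$. By convexity, at least a $\tau/2$ fraction of the edges $uv$ have $\mathrm{Inf}_{\pi_{uv}^{-1}(\ell(u))}F_{v,j}\ge\tau/2$.

For each $v$, at most $10/(\gamma\tau)$ coordinates have influence at least $\tau/2$ on some $F_{v,j}$. Choose $\ell(v)$ uniformly among them, and make all remaining choices arbitrarily. In expectation at least a $\varphi\gamma\tau^2/20$ fraction of the edges is satisfied. This is at most $\eta$, so $\varphi\le\delta/(2B^*)$. Since (3) never exceeds $B^*$, inequality (2) follows.

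*Unsatisfiable formulas: counting.* View a labeling as a map $T\to\mathbb Z_5^3$, so that the set of labelings does not depend on the random bijections. Its *profile* $p$ lists, for each side $W$ and type $\theta$, the empirical distribution $p^W_\theta$ of the $W$-labels on triples of type $\theta$. There are at most $(3N+1)^{15|\Theta|}$ profiles. Fix one, and define:

- $m_W$, the number of ways to label the slots of side $W$ with profile $p^W$;
- $Z_W$, the sum over those slot labelings of the product of the $B_W$-factors;
- $Z_T$, the sum over all labelings with profile $p$ of the product of the $A$-factors.

The random bijections turn a fixed labeling into independent uniform slot labelings with the given profiles. So the expected total weight of the labelings with profile $p$ is
$$Z_T\prod_W\frac{Z_W}{m_W}. \tag{4}$$

Let $Q_W=\prod_{\theta,j}p^W_\theta(j)^{3N\nu(\theta)p^W_\theta(j)}$, with $0^0=1$. If each slot of type $\theta$ is labeled independently from $p^W_\theta$, the profile $p^W$ occurs with probability $m_WQ_W$. It is a most likely profile (Cover and Thomas 2006, Section 11.1), so
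$$m_WQ_W\ge(3N+1)^{-5|\Theta|}.$$

Factor $p^W_\theta=g^W_\theta h^W_\theta$ by (N1). Then $Q_W=G_WH_W$, where $G_W$ and $H_W$ have the same exponents as $Q_W$ but the bases $g^W_\theta(j)$ and $h^W_\theta(j)$. Thus (4) is at most
$$(3N+1)^{15|\Theta|}\,(Z_TH_XH_YH_Z)\prod_W(Z_WG_W).$$
Expanding the products below, and keeping only the terms with the given profile, shows that
$$Z_TH_XH_YH_Z\le\prod_{e\in T}A\big[h^X_{\theta(e)},h^Y_{\theta(e)},h^Z_{\theta(e)}\big]\le\alpha^{3N},$$
$$Z_WG_W\le\prod_{x\in W}B_W\big[g^W_{\theta_1(x)},g^W_{\theta_2(x)},g^W_{\theta_3(x)}\big]\le(\beta_W+\delta)^N.$$
The last step uses the AM–GM inequality and (2).

Summing over profiles, the expected total weight of all labelings is at most $(3N+1)^{30|\Theta|}\Lambda_0^N$. Now apply (1) and Markov's inequality. $\square$

### Bounding the Maxima

Set $(\lambda,\kappa')=(0.1,\,0.05)$ for four routes and $(\lambda,\kappa')=(0.01,\,0.16)$ for six routes. Define scaling vectors, indexed by the labels $0,\dots,4$:
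$$\kappa_X=\kappa_Y=(1,\ 1,\ 0.16,\ 0.4,\ 0.16),\qquad\kappa_Z=(1,\ \kappa',\ 1,\ 0.4,\ 0.4).$$
For $\zeta\ge0$, consider the weight system
$$A(i,j,k)=\big(\mathbf 1[i+j=k]+\zeta\big)\,\kappa_X(i)\kappa_Y(j)\kappa_Z(k),$$
$$B_W(i,j,k)=\frac{\mathbf 1[\text{balanced}]\,\lambda^{\Delta(i,j,k)}+\zeta}{\kappa_W(i)\kappa_W(j)\kappa_W(k)}.$$
The scaling factors cancel in the weight of every labeling. They serve only to make the product of the maxima small.

**Lemma 6** *For $\zeta=0$, in both models, $\beta_X=\beta_Y\le0.8401$ and $\beta_Z\le0.8415$.*

**Proof** Each side has seven balanced multisets of labels. Listing them and rounding the coefficients up gives, in both models,
$$\begin{aligned}B_X[g,g,g]\le{}&3g_0^2g_1+2.35g_0g_2g_4+0.94g_1g_2g_3+0.19g_0g_3^2\\&+0.002g_1^2g_4+0.025g_2^3+0.03g_3g_4^2,\\ B_Z[g,g,g]\le{}&3g_0^2g_2+1.2g_0g_1^2+0.38g_0g_3g_4+0.03g_1g_2g_4\\&+0.075g_2^2g_3+0.04g_1g_3^2+0.002g_4^3.\end{aligned}$$
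Let $s=\|g_C\|_{3/2}$ and $\rho=\|g_R\|_2$. By homogeneity assume $s^2+\rho^2=1$. Every common entry is at most $s$.

In each polynomial the first term is at most $3(4/27)^{2/3}s^3\le0.84s^3$. The last two terms sum to at most $0.025\rho^3$, because rare entries satisfy $g_i^3\le\rho g_i^2$ and $g_ig_j^2\le\rho(g_i^2+g_j^2)/2$.

For the four middle terms of $B_X$, use
$$g_2g_4\le\tfrac12(g_2^2+g_4^2),\qquad g_2g_3\le\tfrac14g_2^2+g_3^2,\qquad0.002g_4\le0.04g_4^2+0.0001.$$
The coefficient of $g_2^2$ becomes $1.175g_0+0.235g_1$. By Hölder's inequality this is at most $(1.175^3+0.235^3)^{1/3}s\le1.18s$. The coefficients of $g_3^2$ and $g_4^2$ are at most $1.13s$ and $1.215s$. So these terms sum to at most $1.22s\rho^2+0.0001$.

For the middle terms of $B_Z$, use $g_ig_j\le(g_i^2+g_j^2)/2$ on rare entries, and $0.075g_3\le g_3^2+0.0015$. The coefficients of $g_1^2,g_3^2,g_4^2$ are at most $1.215s$, $1.19s$ and $0.205s$. So these terms sum to at most $1.22s\rho^2+0.0015$.

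Finally, $s^3+1.5s\rho^2=1.5s-0.5s^3\le1$ and $s^3+\rho^3\le1$. Therefore
$$0.84s^3+1.22s\rho^2+0.025\rho^3\le0.815(s^3+1.5s\rho^2)+0.025(s^3+\rho^3)\le0.84.\qquad\square$$

**Lemma 7** *For $\zeta=0$, we have $\alpha\le1.0257$ for four routes and $\alpha\le1.0468$ for six routes.*

**Proof** Let $S=2^{2/3}(0.16^2+\kappa'^2)$. It is below $0.04461$ for four routes and below $0.08128$ for six routes. It suffices to prove $\alpha\le1+S/1.74$.

Take $a,b,c$ of norm one. Let $r_X,r_Y,r_Z$ be the squared $\ell_2$-norms of their rare parts, and let $r$ be the average of these three numbers. Then $3r=m_1+m_2$, where
$$m_1=a_2^2+a_4^2+b_2^2+b_4^2+c_1^2,\qquad m_2=a_3^2+b_3^2+c_3^2+c_4^2.$$
Write the common parts as $\sqrt{1-r_X}\,\hat a$, $\sqrt{1-r_Y}\,\hat b$ and $\sqrt{1-r_Z}\,\hat c$, with nonnegative $\ell_3$-unit vectors $\hat a,\hat b,\hat c$. Put
$$P=\prod_W\sqrt{1-r_W}\le(1-r)^{3/2},\qquad J=\hat a_0\hat b_0\hat c_0+\hat a_1\hat b_1\hat c_2\in[0,1].$$
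We group the terms of $A[a,b,c]$ by their number of rare labels.

*No rare label.* These terms sum to $JP$.

*One rare label.* These terms are
$$0.16\,(a_4b_1c_0+a_2b_0c_2+b_4a_1c_0+b_2a_0c_2)+\kappa'c_1(a_1b_0+a_0b_1). \tag{5}$$
Since $\|\hat a\|_{3/2}\le2^{1/3}$, Hölder's inequality gives $(\hat b_0\hat c_0)^3+(\hat b_1\hat c_2)^3\ge J^3/2$. The cubes of all four products $\hat b_j\hat c_k$ sum to 1, so $(\hat b_1\hat c_0)^3+(\hat b_0\hat c_2)^3\le1-J^3/2$. By the power mean inequality,
$$(\hat b_1\hat c_0)^2+(\hat b_0\hat c_2)^2\le2^{-1/3}\mu^2,\qquad\text{where }\mu=(2-J^3)^{1/3}\le\min\{2-J,\ 2^{1/3}\}.$$
The same holds for the other two pairs of sides. By Cauchy–Schwarz, (5) is at most $\mu\sqrt{Sm_1}$.

*At least two rare labels.* Multiply $a,b,c$ coordinatewise by their scaling vectors. By Hölder and Cauchy–Schwarz, each scaled vector has $\ell_1$-norm at most
$$\sqrt{2^{4/3}+0.16^2+2\cdot0.4^2}<1.7.$$
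Once one label is fixed, the equation $i+j=k$ matches the other two bijectively. So the terms that are rare on two given sides sum to at most $1.7/2$ times the sum of the squared scaled rare entries on those sides. Adding over the three pairs of sides gives at most $0.044m_1+0.272m_2$.

Altogether,
$$A[a,b,c]\le JP+\mu\sqrt{Sm_1}+0.044m_1+0.272m_2 .$$

Suppose $r\le0.16$. Then $P\ge\sqrt{1-3r}>0.7>\sqrt{Sm_1}$, so $\mu\le2-J$ gives $JP+\mu\sqrt{Sm_1}\le P+\sqrt{Sm_1}$. Convexity of $(1-r)^{3/2}$ on $[0,0.16]$ gives $P\le1-1.437r=1-0.479(m_1+m_2)$. Hence
$$A[a,b,c]\le1+\sqrt{Sm_1}-0.435m_1\le1+S/1.74.$$

Suppose $r>0.16$. We have $\mu\sqrt{Sm_1}\le0.24m_1+\mu^2S/0.96\le0.24m_1+1.66S$. Hence
$$A[a,b,c]\le(1-r)^{3/2}+0.852r+1.66S\le0.907+1.66S,$$
where the last step checks the convex function of $r$ at $0.16$ and at $1$. As $S<0.082$, this is again below $1+S/1.74$. $\square$

We can now combine the lemmas.

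**Proof** [of Theorem 1] Let $\vartheta=5/26$ for four routes and $\vartheta=1/12$ for six routes. Then $1+\vartheta/c_0$ is the claimed ratio. For $\zeta=0$, Lemmas 6 and 7 give $\alpha^3\beta_X\beta_Y\beta_Z<\lambda^\vartheta$, because
$$1.0257^3\cdot0.8401^2\cdot0.8415<0.641<10^{-5/26}=0.6422\ldots,$$
$$1.0468^3\cdot0.8401^2\cdot0.8415<0.68126<10^{-1/6}=0.68129\ldots.$$
The maxima are continuous in $\zeta$. So we can fix $\zeta\in(0,1)$, a rational $\vartheta'\in(\vartheta,1)$, and $\Lambda$ with
$$\alpha^3\beta_X\beta_Y\beta_Z<\Lambda<\lambda^{\vartheta'}.$$
Next fix $K$ with $(\zeta\lambda^2)^{18/K}\lambda^{\vartheta'}>\Lambda$. Then fix $\varepsilon$ with $(1+\vartheta/c_0)(c_0+4K\varepsilon)<c_0+\vartheta'$. Given a formula, construct $H$ by Lemma 5 and form $I_K(H)$.

If the formula is satisfiable, Lemma 2 shows that an algorithm with the claimed ratio returns an allocation of cost below $(c_0+\vartheta')N$.

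Conversely, suppose some allocation costs at most $(c_0+\vartheta')N\le6N$. Lemma 3 gives a labeling with at most $18N/K$ exceptional vertices. Base costs are at most 2, so the penalties of the nonexceptional elements sum to at most $\vartheta'N+36N/K$. The weight of this labeling is therefore at least
$$\zeta^{18N/K}\lambda^{\vartheta'N+36N/K}>\Lambda^N.$$
For an unsatisfiable formula, such a labeling exists with probability at most $0.1$. Comparing the algorithm's cost with $(c_0+\vartheta')N$ thus decides 3SAT with bounded error. $\square$

## The Longest Route

In this section we work in the four-route model and minimize the largest cost of a trip. At unit speed, this is the time at which the last passenger arrives.

### NP Hardness

**Theorem 8** *In the four-route model, it is NP-hard to distinguish instances whose optimal longest route is 1 from those in which it is at least 3.*

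**Proof** We reduce from deciding whether a hypergraph $H$, not necessarily cubic, has a matching of size $N$ (Garey and Johnson 1979). Use the metric $\min\{\mathrm{dist}_\Gamma,3\}$. Place two loops at every triple, one loop at every $x\in X\cup Y$, and one driver at every $z\in Z$. For every $x\in X\cup Y$ and every triple $e$ containing $x$, add a driver at $x$ and a request $x\to e$. There are $2|T|+N$ drivers and twice as many requests.

Suppose a matching of size $N$ exists. The driver added with $x\to e$ serves that request and one loop. This is the loop at $x$ if $e$ is in the matching, and a loop at $e$ otherwise. The driver at $z$ serves both loops at the matching triple containing $z$. Every route has length 1.

Conversely, suppose every route has length at most 2. All drivers start at elements, and distinct elements are at distance at least 2. So $x\to e$ must be served by a driver at $x$. Serving two such requests together costs at least 3. Hence each driver at $x$ serves exactly one request $x\to e$ and one loop.

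If that loop is at $p$, it is picked up before the drop-off at $e$, so $w(x,p)+w(p,e)\le2$. Since $\Gamma$ has no triangle, $p\in\{x,e\}$.

The driver at $z$ serves two loops, picked up at $p$ and then $p'$. This costs $w(z,p)+2w(p,p')$, and $w(z,p)\ge1$. So $p=p'$, and this vertex is a triple. It is within distance 2 of $z$, so it contains $z$.

We have chosen one triple for each $z$. If two chosen triples $e,e'$ shared some $x\in X\cup Y$, both $x\to e$ and $x\to e'$ would need the single loop at $x$. So the chosen triples form a matching of size $N$. $\square$

### Algorithm

The matching upper bound is the bottleneck form of the algorithm of Bei and Zhang. Its proof uses their argument for the assignment phase.

**Algorithm 1**

1. Find a perfect matching $M_1$ of the requests that minimizes the largest value of $\min\{u_{ij},u_{ji}\}$.
2. Find a perfect matching between the drivers and the pairs of $M_1$ that minimizes the largest value of $cost(k,\{i,j\})$, and output it.

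**Theorem 9** *Algorithm 1 is a polynomial-time 3-approximation for the longest route in the four-route model. No smaller constant ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.*

**Proof** Both steps are bottleneck matching problems, so they take polynomial time. Fix an optimal allocation, with longest route $\mathit{OPT}$. Every pair of $M_1$ has $\min\{u_{ij},u_{ji}\}\le \mathit{OPT}$. The triangle inequality gives $u_{ji}\le w(s_j,s_i)+u_{ij}\le2u_{ij}$, and symmetrically. So both values are at most $2\,\mathit{OPT}$.

For each request, draw an edge between its driver in the optimal allocation and its pair in $M_1$. This bipartite multigraph is 2-regular, so it has a perfect matching. If driver $k$ is matched to $\{i,j\}$ through request $i$, then $w(d_k,s_i)\le \mathit{OPT}$. Hence
$$cost(k,\{i,j\})\le w(d_k,s_i)+u_{ij}\le3\,\mathit{OPT}.$$
Step 2 does at least as well. The last assertion follows from Theorem 8. $\square$

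## Concluding Remarks and Open Questions

We gave explicit limits on the approximation of ride-sharing with two requests per car. For the longest route in the four-route model, the threshold is exactly 3, and pairing the requests before looking at the drivers attains it.

For total distance our bounds are not known to be tight. The gap is between $27/26$ and 2 in the four-route model, and between $37/36$ and $7/5$ for loops in the six-route model. Other open questions are whether the reduction of Lemma 5 can be made deterministic, and what the threshold for the longest route is when sequential service is allowed.

## References

Ball, K. 1989. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

Bei, X., and Zhang, S. 2018. Algorithms for trip-vehicle assignment in ride-sharing. In *AAAI*.

Berman, P., and Karpinski, M. 2003. Improved approximation lower bounds on small occurrence optimization. *ECCC*.

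Bollobás, B. 1981. The independence ratio of regular graphs. *Proceedings of the AMS* 83(2):433–436.

Brascamp, H. J., and Lieb, E. H. 1976. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20(2):151–173.

Chlebík, M., and Chlebíková, J. 2006. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354(3):320–338.

Cooper, C.; Frieze, A.; Molloy, M.; and Reed, B. 1996. Perfect matchings in random r-regular, s-uniform hypergraphs. *Combinatorics, Probability and Computing* 5(1):1–14.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. W. H. Freeman.

Goossens, D.; Polyakovskiy, S.; Spieksma, F. C. R.; and Woeginger, G. J. 2010. The approximability of three-dimensional assignment problems with bottleneck objective. *Optimization Letters* 4:7–16.

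Goossens, D.; Polyakovskiy, S.; Spieksma, F. C. R.; and Woeginger, G. J. 2012. Between a rock and a hard place: The two-to-one assignment problem. *Mathematical Methods of Operations Research* 76(2):223–237.

Isaksson, M., and Mossel, E. 2012. Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics* 189:347–396.

Khot, S. 2002. On the power of unique 2-prover 1-round games. In *STOC*.

Khot, S.; Kindler, G.; Mossel, E.; and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37(1):319–357.

Khot, S., and Regev, O. 2008. Vertex cover might be hard to approximate to within 2−ε. *Journal of Computer and System Sciences* 74(3):335–349.

Lee, E., and Manurangsi, P. 2024. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *ITCS*.

Lee, E.; Svensson, O.; and Thiery, T. 2024. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831.

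Lenstra, J. K.; Shmoys, D. B.; and Tardos, É. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271.

Luo, K.; Agarwal, C.; Das, S.; and Guo, X. 2022. The multi-vehicle ride-sharing problem. In *WSDM*.

Luo, K., and Spieksma, F. C. R. 2020. Approximation algorithms for car-sharing problems. arXiv:2007.03057.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171(1):295–341.

OpenAI. 2026. The Unique Games Theorem. Preprint, September 23, 2026. github.com/openai/math.

Trevisan, L. 2001. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 453–461.

Zdeborová, L., and Krzakala, F. 2011. Quiet planting in the locked constraint satisfaction problems. *SIAM Journal on Discrete Mathematics* 25(2):750–770.

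Zhao, J., and Xiao, M. 2026. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021.
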